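\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb,enumitem,algorithm}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{The Price of Having No Disturbance Model in Predictive Control with Two-Sided Constraints and Bounded Average Violations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how much a controller loses by knowing nothing about the disturbance. We consider a known linear system with $m$ two-sided linear constraints over $N$ steps, and propose a model predictive controller that solves one nominal convex program per step and adapts its penalty to the predicted constraint usage. For every disturbance set containing zero, its peak usage is within a factor $O(\log N\log(mN))$ of that of the best nonlinear controller designed for the set. For every sign-symmetric distribution the factor is $O(\log(mN/\delta))$, with a failure probability of at most $\delta$ plus a constant times that of the informed controller. Both orders are optimal, the second for fixed $\delta$. If the plant can be reset in $\nu$ steps, a restarted version meets an average violation bound $\alpha$ whenever some informed controller meets a bound $c\alpha/\nu$, with $c$ absolute, under a polylogarithmically amplified disturbance. The bound holds at all times for sets containing zero, and asymptotically for i.i.d.\ distributions.
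\end{abstract}

\end{frontmatter}

\section{Introduction}

Model Predictive Control (MPC) protects constraints against uncertainty by means of a disturbance model. Robust MPC starts from a set of possible disturbances, and stochastic MPC from their distribution~\citep{mesbah}. Such a model is often difficult to obtain, and it is also difficult to exploit.

Given the set, the best controller solves a min-max problem whose scenario tree grows exponentially with the horizon~\citep{scokaert}. Even verifying that a polytope in inequality form is control invariant is coNP-complete~\citep{villanueva}. Tractable designs therefore restrict the policy, for example to affine disturbance feedback~\citep{goulart}. For robust covering problems with general known uncertainty sets, affine and piecewise affine policies are within the square root of the uncertainty dimension of the optimum~\citep{bertsimas,thomae}. Nominal MPC needs no disturbance model, and under suitable conditions it tolerates small disturbances~\citep{pannocchia}. These results do not compare its margin with the best possible one.

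A bound on the time-averaged number of violations offers a way to rely less on the model, because the controller can react to what it observes~\citep{korda,oldewurtel,fleming}. The disturbance-adaptive MPC (DAD-MPC) of \citet{shi} guarantees such a bound without knowing the distribution. It still needs a bounding set $\W$ and an explicit robust controlled invariant (RCI) set for $\W$. Its follow-up replaces these by a backup controller that is assumed to meet the bound~\citep{shi2}. In the comparison study of \citet{shi}, however, the invariance constraint is rarely active and feedback does most of the work. This raises the question of whether feedback alone can replace the disturbance model, and at what price.

In this paper, we determine the order of this price for two-sided constraints. The benchmark is an arbitrary nonlinear controller that knows the disturbance set or distribution. The contributions are as follows.
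\begin{itemize}[nolistsep,leftmargin=1.0em]
\item We propose peak-adaptive MPC (PA-MPC), which uses no bound, distribution or invariant set. Each step is a convex program of the size of nominal MPC.
\item Over a finite horizon, this one controller is within a squared logarithm of the benchmark for every set containing zero. It is within a single logarithm, in probability, for every sign-symmetric distribution (Theorem~\ref{thm:main}).
\item Under a reset assumption, it yields robust and asymptotic violation bounds whenever an informed controller achieves a proportionally smaller rate under an amplified disturbance (Theorem~\ref{thm:avg}). No RCI set has to exist.
\item No controller without a disturbance model improves the order of either finite-horizon factor, whatever its computing power (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients are borrowed. Rapidly growing penalties and the binary tree in our lower bounds come from online load balancing~\citep{aspnes,azar}. There loads are nonnegative and the benchmark is clairvoyant. Here they have signs and can cancel, and the benchmark is causal. The dyadic argument and the Hilbert matrix are classical tools for the triangular projection~\citep{kwapien}. The use of running maxima follows pathwise proofs of Doob's inequality~\citep{acciaio}. Swapping the data with one sample is familiar from prophet inequalities~\citep{rubinstein}.

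\noindent\textbf{Notation}: $\ip{\cdot}{\cdot}$ and $\perp$ refer to the standard inner product. For weights $p\ge0$, we write $|y|_p^2=\sum_jp_jy_j^2$. A fair sign is uniform on $\{-1,1\}$. Policies are taken to be measurable wherever probabilities appear.

\section{Problem Statement}

We consider the linear time-invariant (LTI) system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0 .
\end{equation}

\begin{assumption}\label{as:base}
$A$ and $B$ are known and $x_t$ is measured. The constraints are two-sided:
\[
\X=\{x:\|F_xx\|_\infty\le1\},\quad \U=\{u:\|F_uu\|_\infty\le1\}.
\]
\end{assumption}

This assumption holds throughout. The matrices $F_x$ and $F_u$ have $m$ rows in total, and $F_u$ may be empty. Let $v_t=1$ if $x_t\notin\X$ and $v_t=0$ otherwise. Following \citet{shi}, for $\alpha\in(0,1)$ we study the asymptotic bound
\begin{equation}\label{eq:asy}
\limsup_{t\to\infty}\frac1t\sum_{i=1}^tv_i\le\alpha
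\end{equation}
and the robust bound
\begin{equation}\label{eq:rob}
\frac1t\sum_{i=1}^tv_i\le\alpha\quad\text{for all }t\ge1 .
\end{equation}

Over a horizon $N$, the \emph{usage vector} is
\[
y=(F_xx_{t+1},\,F_uu_t)_{t=0}^{N-1}\in\R^M,\qquad M=mN .
\]
All constraints hold if and only if the \emph{peak} $\|y\|_\infty$ is at most one. By linearity, $y=\sum_t(G_tw_t+H_tu_t)$ for fixed matrices $G_t,H_t$. Let $\V_t$ be the sum of the ranges of $H_i$, $i\ge t$. It contains the changes of $y$ that are still possible at time $t$, and $\V_0\supseteq\dots\supseteq\V_N=\{0\}$.

An \emph{informed controller} is any causal policy, that is, any rule giving $u_t$ from $w_0,\dots,w_{t-1}$. It may be designed for the disturbance set or distribution at hand and may choose its own initial state. For a set it is deterministic. For a distribution, it may randomize its inputs and initial state, using randomness independent of the disturbances. Its usage vector is denoted $y^*$.

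For such a controller, put $v_t^*=1$ if $x_t\notin\X$ or $u_{t-1}\notin\U$, and $v_t^*=0$ otherwise. The best violation rates for a set $\W$ and for i.i.d.\ disturbances with law $\mathbb P$ are
\begin{align*}
\alpha^*(\W)&=\inf\ \sup_{w_0,w_1,\ldots\in\W}\ \limsup_{t\to\infty}\frac1t\sum_{i=1}^tv_i^*,\\
\alpha^*(\mathbb P)&=\inf\ \limsup_{t\to\infty}\frac1t\sum_{i=1}^t\Pr(v_i^*=1),
\end{align*}
where the infima run over informed controllers. We write $\kappa\mathbb P$ for the law of $\kappa w_t$.

A distribution of $(w_0,\dots,w_{N-1})$ is \emph{sign-symmetric} if it is invariant under changing the sign of any single $w_t$. Independent symmetric disturbances are an example. Magnitudes and directions may also be dependent over time, and no moments are required.

\section{Peak-Adaptive Model Predictive Control}

Section~\ref{sec:alg} describes PA-MPC. Section~\ref{sec:fin} compares it with informed controllers over a finite horizon, and Section~\ref{sec:avg} derives the bounds~\eqref{eq:asy} and~\eqref{eq:rob}. Section~\ref{sec:design} explains how a performance objective can be added.

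\subsection{PA-MPC framework}\label{sec:alg}

PA-MPC stores three numbers for each entry $j$ of $y$:
\begin{itemize}[nolistsep,leftmargin=2.0em]
\item the latest prediction $\hat y_j$;
\item the largest magnitude $\mu_j$ predicted so far;
\item the slope $\theta_j$ of its penalty at $\hat y_j$.
\end{itemize}
For an exponent $q\ge4$, the penalty $\phi_j$ is defined, up to a constant, by
\begin{equation}\label{eq:pen}
\phi_j'(s)=\theta_j+\int_{\hat y_j}^{s}\max\{\mu_j,|z|\}^{q-2}\,dz .
\end{equation}
It is quadratic on $[-\mu_j,\mu_j]$ and grows like $|s|^q$ outside. A constraint that has once been predicted to be heavily used thus keeps a large weight. Since $\phi_j$ is strictly convex and coercive, the optimal $y$ in Algorithm~\ref{alg:pa} is unique. If several input sequences attain it, we take the one of least norm.

\begin{algorithm}
\caption{PA-MPC}\label{alg:pa}
\textbf{Input:} Horizon $N$, exponent $q\ge4$.\\
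Set $\hat y=\mu=\theta=0$ and apply $u_0=0$. For $t=1,\dots,N$:
\begin{itemize}[nolistsep,leftmargin=1.5em]
\item[1)] Measure $x_t$. Minimize $\sum_j\phi_j(y_j)$ over $u_t,\dots,u_{N-1}$, where $y$ consists of the realized past and the disturbance-free prediction from $x_t$.
\item[2)] With the optimal $y$, update simultaneously $\theta_j\leftarrow\phi_j'(y_j)$, $\mu_j\leftarrow\max\{\mu_j,|y_j|\}$ and $\hat y_j\leftarrow y_j$.
\item[3)] If $t<N$, apply the optimal $u_t$.
\end{itemize}
\end{algorithm}

\subsection{Finite-horizon guarantees}\label{sec:fin}

Put $\ell=\lceil\log_2N\rceil+2$.

\begin{thm}\label{thm:main}
Let $y$ be the usage vector of Algorithm~\ref{alg:pa}, and let $s>0$.
\begin{itemize}[nolistsep,leftmargin=2.0em]
\item[I.] Let $\W_0,\dots,\W_{N-1}$ be any sets containing zero. Suppose that an informed controller has $\|y^*\|_\infty\le s$ whenever $w_t\in\W_t$ for all $t$. Then, for every such sequence, at most $Me^{-q}$ entries of $y$ exceed $12q\ell s$ in magnitude. In particular,
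\[
\|y\|_\infty\le12q\ell s\quad\text{if }q>\ln M .
\]
\item[II.] For every sign-symmetric distribution and every informed controller,
\[
\Pr(\|y\|_\infty>12qs)\le48\Pr(\|y^*\|_\infty>s)+Me^{-q}.
\]
\end{itemize}
\end{thm}

The algorithm does not depend on $s$, so the theorem holds at all levels at once. The choice $q=\max\{4,\ln(M/\delta)\}$, with $\delta\in(0,1)$, makes the last term in II at most $\delta$.

The proof rests on Lemmas~\ref{lem:light}--\ref{lem:upper}. For a sequence $d=(d_0,\dots,d_{N-1})$, weights $p\ge0$ and a time interval $I=\{a,\dots,b-1\}$, define
\[
\rho_I=\min\Big\{|r|_p:\ r\in\sum_{t\in I}G_td_t+\V_{a+1}\Big\}.
\]
This is the part of the effect of $d$ on $I$ that inputs after time $a$ cannot remove. Given a partition $\mathcal P$ of the horizon into intervals, call $d$ \emph{$\gamma$-light on $\mathcal P$} if
\begin{equation}\label{eq:light}
\sum_{I\in\mathcal P}\rho_I^2\le\gamma^2\sum_jp_j\quad\text{for all }p\ge0 .
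\end{equation}
The first lemma is all that we use about informed controllers.

\begin{lem}\label{lem:light}
Fix sequences $c,d$ and a partition $\mathcal P$. Let $w_t=c_t+\epsilon_Id_t$ for $t\in I\in\mathcal P$, with independent fair signs $\epsilon_I$. If an informed controller has $\Pr(\|y^*\|_\infty>s)\le1/48$, then $d$ is $2s$-light on $\mathcal P$.
\end{lem}

\begin{pf}
Since $\rho_I$ is nondecreasing in $p$, it suffices to treat $p>0$. In this proof, norms, inner products and projections are those of $|\cdot|_p$.

Let $I_1,\dots,I_k$ be the intervals in order, with first times $a_i$ and signs $\epsilon_i$, and put $g_i=\sum_{t\in I_i}G_td_t$. Let $\mathcal Y_0=\R^M$ and $\mathcal Y_i=\V_{a_i+1}$. Let $\Pi_i$ be the projector onto the orthogonal complement of $\mathcal Y_i$ in $\mathcal Y_{i-1}$. These projectors are mutually orthogonal, and $\rho_{I_l}^2=\sum_{i\le l}|\Pi_ig_l|_p^2$.

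The projector $\Pi_i$ annihilates the effect of all inputs after time $a_i$. The other inputs do not depend on $\epsilon_i,\dots,\epsilon_k$. Hence
\[
\Pi_iy^*=Z_i+b_i,\qquad Z_i=\sum_{l\ge i}\epsilon_l\Pi_ig_l ,
\]
with $b_i$ independent of $Z_i$. Put $\sigma_i^2=\E|Z_i|_p^2$, so that $\sum_i\sigma_i^2=\sum_l\rho_{I_l}^2$. Expanding the fourth power gives $\E|Z_i|_p^4\le3\sigma_i^4$.

Let $\mathcal A_i$ be the event that $Z_i$ and $b_i$ have nonnegative inner product. On $\mathcal A_i$ we have $|Z_i+b_i|_p\ge|Z_i|_p$. By the symmetry of $Z_i$, $\E[|Z_i|_p^2\mathbf 1_{\mathcal A_i}]\ge\sigma_i^2/2$. With $\mathcal G=\{\|y^*\|_\infty\le s\}$, the Cauchy--Schwarz inequality gives
\[
\E\big[|\Pi_iy^*|_p^2\mathbf 1_{\mathcal G}\big]\ge\frac{\sigma_i^2}2-\sqrt{3\sigma_i^4\Pr(\mathcal G^c)}\ge\frac{\sigma_i^2}4 .
\]
Summing over $i$, the left side is at most $s^2\sum_jp_j$. This is~\eqref{eq:light} with $\gamma=2s$.
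\end{pf}

We now turn to PA-MPC. Let $\hat y(t)$ and $\theta(t)$ be its variables after step $t$, so that $\hat y(N)=y$. The feasible set of step~1) and its optimality condition give
\begin{equation}\label{eq:kkt}
\hat y(t+1)-\hat y(t)\in G_tw_t+\V_{t+1},\qquad\theta(t)\perp\V_t .
\end{equation}
Interpolate $\hat y$ linearly to real times $\tau\in[0,N]$, and set
\[
\mu_j(\tau)=\max_{\tau'\le\tau}|\hat y_j(\tau')|,\qquad p_j(\tau)=\mu_j(\tau)^{q-2}.
\]
Each coordinate moves monotonically between integer times. Therefore~\eqref{eq:pen} says that $\theta_j(\tau)=\int_0^\tau p_j\,d\hat y_j$ at integer times, and we use this formula for all $\tau$. Define
\[
D(a,b)=\int_a^b\ip{\theta(\tau)-\theta(a)}{d\hat y(\tau)} .
\]
From now on, $\mu$ and $p$ without an argument denote the final values. A coordinate with $p_j=0$ has $\hat y_j\equiv\theta_j\equiv0$ and can be ignored.

\begin{lem}\label{lem:energy}
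For $0\le a\le b\le N$,
\begin{align}
\sum_j\frac{(\theta_j(b)-\theta_j(a))^2}{p_j}&\le2D(a,b),\label{eq:e1}\\
\sum_j\mu_j^q&\le\tfrac94q^2D(0,N).\label{eq:e2}
\end{align}
\end{lem}

\begin{pf}
Fix a coordinate and omit its index. Integration by parts gives $\theta(\tau)=p(\tau)\hat y(\tau)-\int_0^\tau\hat y\,dp$. The last integral is at most $\frac{q-2}{q-1}\mu(\tau)^{q-1}$ in magnitude. Thus $|\theta(\tau)|\le2\mu(\tau)^{q-1}$. Moreover, $p(\tau)$ increases only where $|\hat y(\tau)|=\mu(\tau)$, and there
\begin{equation}\label{eq:slope}
|\theta(\tau)|\ge\mu(\tau)^{q-1}/(q-1).
\end{equation}
With $z(\tau)=\theta(\tau)-\theta(a)$ we have $z\,d\hat y=d(z^2/2)/p(\tau)$. A second integration by parts yields
\begin{equation}\label{eq:parts}
\int_a^bz\,d\hat y=\frac{z(b)^2}{2p(b)}+\int_a^b\frac{z(\tau)^2}{2p(\tau)^2}\,dp(\tau).
\end{equation}
If $p(a)=0$, we start at the last time at which $p$ vanishes. No boundary term arises there, because $z^2/p\le4\mu^q$ tends to zero. If also $p(b)=0$, then $z$ vanishes on $[a,b]$ and there is nothing to prove.

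Both terms on the right of~\eqref{eq:parts} are nonnegative. The first gives~\eqref{eq:e1}, as $p(b)\le p(N)$. For $a=0$ and $b=N$, inserting~\eqref{eq:slope} bounds the second from below by
\[
\frac{q-2}{2(q-1)^2}\int_0^{\mu}\zeta^{q-1}d\zeta
=\frac{q(q-2)}{(q-1)^2}\,\frac{\mu^q}{2q^2}\ge\frac{4\mu^q}{9q^2},
\]
since $q\ge4$. This gives~\eqref{eq:e2}.
\end{pf}

\begin{lem}\label{lem:upper}
Let $\gamma>0$.
\begin{itemize}[nolistsep,leftmargin=2.0em]
\item[(i)] If $w$ is $\gamma$-light on every partition, at most $Me^{-q}$ entries of $y$ exceed $2.9\,q\ell\gamma$ in magnitude.
\item[(ii)] Let $w_t=\epsilon_td_t$ with independent fair signs, where $d$ is fixed and $\gamma$-light on the partition into single times. Then $\Pr(\|y\|_\infty>5.8\,q\gamma)\le Me^{-q}$.
\end{itemize}
\end{lem}

\begin{pf}
Compute $\rho_I$ for the sequence $w$ and the final weights $p$, and put $P=\sum_jp_j$. Let $a\le b$ and $I=\{a',\dots,b'-1\}$ be given by integers with $b\le a'+1$. By~\eqref{eq:kkt}, $\theta(b)-\theta(a)$ is orthogonal to $\V_{a'+1}$, and $\hat y(b')-\hat y(a')\in\sum_{t\in I}G_tw_t+\V_{a'+1}$. We may therefore replace this increment by the vector attaining $\rho_I$. The Cauchy--Schwarz inequality and~\eqref{eq:e1} give
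\begin{equation}\label{eq:cross}
\ip{\theta(b)-\theta(a)}{\hat y(b')-\hat y(a')}\le\sqrt{2D(a,b)}\,\rho_I .
\end{equation}
Within one step, $\theta_j$ and $\hat y_j$ move monotonically in the same direction. So $D(t,t+1)$ is at most the left side of~\eqref{eq:cross} for $a=a'=t$ and $b=b'=t+1$. Hence $D(t,t+1)\le2\rho_{\{t\}}^2$, and in both (i) and (ii)
\begin{equation}\label{eq:leaves}
\sum_tD(t,t+1)\le2\gamma^2P .
\end{equation}

(i) By the definition of $D$, for $a\le b\le c$,
\begin{align*}
D(a,c)={}&D(a,b)+D(b,c)\\&+\ip{\theta(b)-\theta(a)}{\hat y(c)-\hat y(b)} .
\end{align*}
Let $S_k$ be the sum of $D$ over consecutive blocks of length $2^k$, the last of which may be shorter. Merge these blocks in pairs and bound each cross term by~\eqref{eq:cross}. The Cauchy--Schwarz inequality and~\eqref{eq:light} give
\[
S_{k+1}\le S_k+\gamma\sqrt{2S_kP}\le\big(\sqrt{S_k}+\gamma\sqrt{P/2}\big)^2 .
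\]
By~\eqref{eq:leaves}, $\sqrt{S_0}\le2\gamma\sqrt{P/2}$. After $\lceil\log_2N\rceil$ merges we obtain $D(0,N)\le\ell^2\gamma^2P/2$.

Put $Q=\sum_j\mu_j^q$. H\"older's inequality gives $P\le M^{2/q}Q^{1-2/q}$. With~\eqref{eq:e2}, this yields
\[
Q\le M\big(3q\ell\gamma/\sqrt8\big)^q .
\]
Since $|y_j|\le\mu_j$ and $3e/\sqrt8<2.9$, the claim follows.

(ii) By~\eqref{eq:kkt} and $\theta(0)=0$,
\[
D(0,N)=\sum_tD(t,t+1)+\sum_t\epsilon_t\ip{\theta(t)}{G_td_t}.
\]
The vector $\theta(t)$ depends only on earlier signs, so the last sum has mean zero. Then~\eqref{eq:e2}, \eqref{eq:leaves} and H\"older's inequality give
\[
\E Q\le\tfrac92q^2\gamma^2\,\E P\le\tfrac92q^2\gamma^2M^{2/q}(\E Q)^{1-2/q}.
\]
The expectations are finite sums, so $\E Q\le M(3q\gamma/\sqrt2)^q$. Apply Markov's inequality and $3e/\sqrt2<5.8$.
\end{pf}

\begin{pf}[for Theorem~\ref{thm:main}]
I. Fix $w$ and a partition, and apply Lemma~\ref{lem:light} with $c=d=w/2$. Each resulting disturbance is $0$ or $w_t$ and lies in $\W_t$. Hence $w$ is $4s$-light on every partition, and Lemma~\ref{lem:upper}(i) applies.

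II. Write $w_t=\epsilon_td_t$, where $d$ has the law of $w$ and the fair signs are independent of $d$ and of each other. By Markov's inequality, $\Pr(\|y^*\|_\infty>s\mid d)\le1/48$ outside an event of probability at most $48\Pr(\|y^*\|_\infty>s)$. For every $d$ outside this event, Lemma~\ref{lem:light} shows that $d$ is $2s$-light on single times. Apply Lemma~\ref{lem:upper}(ii) conditionally on $d$.
\end{pf}

\begin{remark}
Taking $\W_t=\{0,w_t\}$ gives a guarantee for each individual sequence. PA-MPC then competes with a controller that is told the whole sequence in advance, except that any of its terms may fail to occur. In II, the informed controller may be arbitrarily bad on its failure event, so the benchmark includes the solution of the nonconvex chance-constrained problem itself.
\end{remark}

\subsection{Violation bound guarantees}\label{sec:avg}

To operate indefinitely, we restart PA-MPC whenever it uses too much of a constraint. This requires that the plant can be reset. For a gain $K$, write $A_K=A+BK$.

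\begin{assumption}\label{as:reset}
For a known integer $\nu\ge1$, one of the following holds.
\begin{itemize}[nolistsep,leftmargin=2.0em]
\item[(a)] Inputs are unconstrained, and $A_K^\nu=0$ for a known $K$.
\item[(b)] $A^i(x-x')\in\frac12\X$ for all $i\ge\nu$, all $x'\in\X$, and all states $x$ reachable with inputs in $\U$. Here we set $K=0$.
\end{itemize}
\end{assumption}

For unconstrained inputs, (a) holds with $\nu\le n_x$, the state dimension, if $(A,B)$ is controllable. It allows unbounded disturbances. Case (b) holds if $A$ is Schur stable and $\X$, $\U$ and the disturbances are bounded. Then $\nu$ depends only logarithmically on the disturbance bound.

Algorithm~\ref{alg:restart} uses past disturbances as a forecast, which removes the need for symmetry. A \emph{record} is a block $(w_{iN},\dots,w_{iN+N-1})$.

\begin{algorithm}
\caption{PA-MPC with restarts}\label{alg:restart}
\textbf{Input:} $N$, $q$, $K$. An episode starting at time $\tau$ is as follows.
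\begin{itemize}[nolistsep,leftmargin=1.5em]
\item[1)] Draw a completed record $w'$ uniformly at random. By linear programming, find a trajectory $(x',u')$ of the dynamics under $w'$, with free initial state, that minimizes the maximum of its peak and $\|F_xx'_0\|_\infty$. If there is no record or this value exceeds one, set $w',x',u'$ to zero.
\item[2)] Run Algorithm~\ref{alg:pa} on a simulated copy of~\eqref{eq:sys} driven by $w_{\tau+i}-w'_i$. Add its trajectory to $(x',u')$ and call the sum $(\bar x,\bar u)$.
\item[3)] Apply $u_{\tau+i}=\bar u_i+K(x_{\tau+i}-\bar x_i)$, replacing $\bar u_i$ by zero if $\bar u_i\notin\U$.
\item[4)] Start a new episode after $N$ steps, or directly after a step with $\bar u_i\notin\U$ or $\bar x_{i+1}\notin\frac12\X$.
\end{itemize}
\end{algorithm}

An unstable plant with bounded inputs may not be resettable. For this case we use a second arrangement, \emph{averaged PA-MPC}. Assume that $\X$ is bounded and $A_K$ is Schur stable, and put
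\[
\Gamma=\sum_{i\ge0}\max_{x\in\X}\max\big\{\|F_xA_K^ix\|_\infty,\|F_uKA_K^ix\|_\infty\big\}.
\]
At every time $a\ge1-N$, start a simulated copy $(x^a,u^a)$ of Algorithm~\ref{alg:pa}, driven by $w_a,\dots,w_{a+N-1}$, where $w_t=0$ for $t<0$. Let $(\bar x_t,\bar u_t)$ be the average of $(x^a_t,u^a_t)$ over $t-N<a\le t$, and apply $u_t=\bar u_t+K(x_t-\bar x_t)$.

\begin{thm}\label{thm:avg}
Let $q=\max\{4,\ln(4mN)\}$, $\kappa_1=24q\ell$ and $\kappa_2=48q$. In I and II, let Assumption~\ref{as:reset} hold and use Algorithm~\ref{alg:restart} with $N=\lceil2\nu/\alpha\rceil$. Its inputs always lie in $\U$.
\begin{itemize}[nolistsep,leftmargin=2.2em]
\item[I.] For every set $\W\ni0$ with $\alpha^*(\kappa_1\W)<\alpha/(4\nu)$, the robust bound~\eqref{eq:rob} holds for all sequences in $\W$.
\item[II.] For every law $\mathbb P$ with $\alpha^*(\kappa_2\mathbb P)<\alpha/(800\nu)$, the asymptotic bound~\eqref{eq:asy} holds almost surely under i.i.d.\ disturbances with law $\mathbb P$.
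\item[III.] Let $\X$ be bounded, $A_K$ Schur stable and $N\ge\Gamma$. Let $\W\ni0$, and suppose that there is a nonempty set $\mathcal S$ such that each $x\in\mathcal S$ has some $u\in\U$ with $Ax+Bu+\kappa_1\W\subseteq\mathcal S\cap\X$. Then averaged PA-MPC keeps $x_t\in\X$ and $u_t\in\U$ at all times, for all sequences in $\W$.
\end{itemize}
\end{thm}

Parts I and II concern the same controller, with $\kappa_1=O(\log^2(2m\nu/\alpha))$ and $\kappa_2=O(\log(2m\nu/\alpha))$. The condition on $\mathcal S$ is the RCI condition of \citet{shi} for $\kappa_1\W$, but neither $\mathcal S$ nor $\W$ has to be known.

\begin{pf}
In Algorithm~\ref{alg:restart}, inputs are admissible because they are either unconstrained or $K=0$. Until an input is replaced, $x_{\tau+i}-\bar x_i=A_K^i(x_\tau-x'_0)$, which lies in $\frac12\X$ for $i\ge\nu$. A violation can thus occur only in the first $\nu-1$ steps of an episode or in its last step. Each episode has at most $\nu$ violations.

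Call an episode \emph{clean} if it lasts $N$ steps and $(\bar x,\bar u)$ has peak at most $1/2$. This is the case whenever the planned $N$-step trajectory $(\bar x,\bar u)$ has peak at most $1/2$. Note also that $N+1\le4\nu/\alpha$.

I. Some informed controller has worst-case rate below $1/(N+1)$ on $\kappa_1\W$. There is then a history after which it has no violation for $N+1$ steps, whatever the disturbances. Otherwise the disturbance could force a violation in every $N+1$ steps. Discard the first of these steps and divide the trajectories by $\kappa_1$. We obtain a controller that starts in $s\X$ and has peak at most $s=1/\kappa_1$ for all sequences in $\W$.

Running this controller on $w'$ shows that the linear program has value at most $s$. Let $w$ denote the next $N$ disturbances. Lemma~\ref{lem:light}, with $c=(w+w')/2$ and $d=(w-w')/2$, shows that $w-w'$ is $4s$-light on every partition. By Lemma~\ref{lem:upper}(i) and $Me^{-q}<1$, the peak of $(\bar x,\bar u)$ is at most $(1+11.6q\ell)s\le1/2$. So all episodes are clean. The first has $x_0=x'_0=0$ and hence no violation. Therefore $\sum_{i\le t}v_i\le\nu\lfloor t/N\rfloor\le\alpha t$.

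II. Some informed controller has rate below $1/(200(N+1))$ under $\kappa_2\mathbb P$. It therefore has a window of $N+1$ consecutive times that contains a violation with probability at most $1/200$. Start it at the first of these times, treat its past as randomization, and divide by $\kappa_2$. With $s=1/\kappa_2$, we obtain a controller that, with probability at least $199/200$, starts in $s\X$ and has peak at most $s$.

Consider an episode in which $w'$ and $w$ are independent records. The linear program has value at most $s$ with probability at least $199/200$. The pair $(w,w')$ can be generated as follows. Take two independent records, let $c$ and $d$ be half their sum and half their difference, and put
\[
w_t=c_t+\epsilon_td_t,\qquad w'_t=c_t-\epsilon_td_t
\]
with independent fair signs. By Markov's inequality and Lemma~\ref{lem:light}, $2d$ is $4s$-light on single times with probability at least $1-48/200$. Given such $c$ and $d$, Lemma~\ref{lem:upper}(ii) bounds the peak of Algorithm~\ref{alg:pa} on $w-w'$ by $23.2qs$, except with probability $Me^{-q}\le1/4$. As $(1+23.2q)s\le1/2$, the episode is clean with probability at least $1-49/200-1/4>1/2$.

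Let $f(w')$ be the probability of a clean episode when the record $w'$ is drawn. We have shown that $\E f>1/2$. By the strong law of large numbers, the average of $f$ over the completed records tends to $\E f$. Episodes start at stopping times, so their disturbances are independent of the past. The conditional probability that the $k$-th episode is clean thus tends to $\E f$. By the strong law for bounded martingale differences, so does the fraction of clean episodes. For large $k$, the first $k$ episodes therefore last at least $kN/2$ steps and contain at most $k\nu$ violations. As no episode is longer than $N$, the upper limit in~\eqref{eq:asy} is at most $2\nu/N\le\alpha$.

III. The set $\mathcal S$ provides an informed controller with peak at most $1/\kappa_1$ on $\W$. By Theorem~\ref{thm:main}.I, every copy stays in $\frac12\X$ and $\frac12\U$, and so does the average. The difference $e_t=x_t-\bar x_t$ satisfies
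\[
e_0=0,\qquad e_{t+1}=A_Ke_t+\tfrac1N\,x^{t+1-N}_{t+1}.
\]
The last term lies in $\frac1{2N}\X$. Hence $\|F_xe_t\|_\infty$ and $\|F_uKe_t\|_\infty$ are at most $\Gamma/(2N)\le1/2$.
\end{pf}

\subsection{Practical design guidance}\label{sec:design}

A performance objective can be added by superposition. If the hypothesis of Theorem~\ref{thm:avg}.III holds with $2\kappa_1$ in place of $\kappa_1$, the proof shows that averaged PA-MPC uses only half of each constraint. We may then add to it a disturbance-free trajectory, generated from the actual initial state by a nominal MPC with any cost, inputs in $\frac12\U$ and terminal state zero.

This nominal MPC can spend the violation budget as DAD-MPC does. Let $b_t=\alpha t-\sum_{i\le t}v_i$, and require the predicted nominal states to lie in $\frac12\X$ only after the first $\lfloor b_t\rfloor$ steps. Since $\lfloor b_{t+1}\rfloor\ge\lfloor b_t\rfloor-1$, the shifted plan remains feasible if the first one is. Since $b_t<1$ forces $v_{t+1}=0$, we have $b_t\ge0$ for all $t$, which is~\eqref{eq:rob}.

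\begin{remark}
The simulation example of \citet{shi} has two-sided constraints about the equilibrium $(0,6)$. For other polyhedra with $-\X\subseteq a\X$ and $-\U\subseteq a\U$, the results apply to $\X\cap-\X$ and $\U\cap-\U$, at the cost of a further factor $a$.
\end{remark}

\section{Optimality of the Factors}

This section shows that the orders in Theorem~\ref{thm:main} are caused by the lack of information. The controller under test may be randomized. It knows the system, but not the disturbance set or distribution.

\begin{thm}\label{thm:lower}
There is a constant $c>0$ such that, for every sufficiently large integer $r$, there are LTI systems with the following properties.
\begin{itemize}[nolistsep,leftmargin=2.0em]
\item[I.] The first has $m=2\cdot8^r$ and $N=r(2^r+1)$. For every controller, there is a symmetric polytope $\W$ on which an informed controller has peak at most one, whereas the given controller has expected peak at least $c\ln N\ln m$ on some sequence in $\W$.
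\item[II.] The second has $m=4^r$ and $N=r+1$. For every controller, there are independent symmetric disturbances under which an informed controller has peak at most one, whereas the given controller has peak at least $\frac18\log_2m$ with probability at least $1/2$.
\end{itemize}
The informed controllers start at the origin.
\end{thm}

We use Kashin's theorem in the following form~\citep{kashin,lyubarskii}. There is an absolute constant $C$ such that, for each $n$, some $U\in\R^{n\times2n}$ with $UU^\top=I$ has this property: every $e\in\R^n$ equals $Ua$ for some $a$ with $\|a\|_\infty\le C\|e\|_2/\sqrt n$. We also use Hilbert's inequality: every finite section of the matrix $(1/(j-l+\frac12))_{l,j}$ has spectral norm at most $\pi$.

\begin{pf}
\emph{Reduction to a game.} Consider $N$ stages. At stage $i$, the controller adds to a vector in $\R^m$ an element of a subspace $\mathcal H_i$, and then the disturbance adds an element of a set $\W^i$. The peak is the maximum norm of the final sum. This game is realized by the LTI system
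\[
x^{i+1}_{t+1}=x^i_t+u^i_t+w^i_t,\qquad 0\le i<N,
\]
with $x^0\equiv0$, $u^i_t\in\mathcal H_i$, $\W=\prod_i\W^i$ and $F_xx=x^N$. A new play starts at every time, and different plays do not interact. An informed controller applies its strategy to each of them. Against the controller under test, we disturb only the play that starts at time zero.

In both games there is a variable $a_v\in\R^k$ for each nonempty binary word $v$ of length at most $r$. The $k4^r$ constraint rows are all the signed sums needed to make the peak equal to
\begin{equation}\label{eq:tree}
\max_{z\in\{0,1\}^r}\ \max_{1\le l\le k}\ \sum_{i=1}^r|a_{z_1\dots z_i}(l)| .
\end{equation}
The disturbance depends on a hidden word $b\in\{0,1\}^r$. The game has levels $i=0,\dots,r-1$, played in order. Level $i$ concerns the pairs $(a_{v0},a_{v1})$ with $v$ of length $i$, and only the pair with $v=b_1\dots b_i$ is disturbed. We draw $b$ uniformly, so $b_{i+1}$ is independent of everything the tested controller has seen when it completes level $i$.

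\emph{Part II.} Take $k=1$. At stage $i$, the disturbance adds a fair sign to $a_{v0}$, with $v=b_1\dots b_i$. At stage $i+1$, the controller may transfer any amount within each pair of level $i$. The informed controller moves everything to the child that is not on the path $b$. Each path then meets at most one nonzero variable, so~\eqref{eq:tree} is at most one.

For the tested controller, $|a_{v0}|+|a_{v1}|\ge1$. Hence $|a_{vb_{i+1}}|\ge1/2$ with conditional probability at least $1/2$. With probability at least $1/2$, this occurs on at least $r/2$ levels, and then~\eqref{eq:tree} is at least $r/4$. The same is true for some fixed $b$.

\emph{Part I.} Take $n=2^r$, $k=2n$ and Kashin's matrix $U$. Put $e_v=U(a_{v0}+a_{v1})$. Adding a vector $h$ to $e_v$ will mean adding $U^\top h$ to $a_{v0}$. Each level has $n+1$ stages and its own hidden signs $\sigma_1,\dots,\sigma_n$.

At stage $j\le n$ of the level, the controller may add any number $u_j$ to the $j$-th entry of $e_v$, separately for each $v$. Then the disturbance adds $\xi_jh_j$ to $e_v$ for $v=b_1\dots b_i$, where $|\xi_j|\le1$ and
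\[
h_j(l)=\frac{\sigma_l}{j-l+\frac12}\ \text{ for }l\le j,\qquad h_j(l)=0\ \text{ for }l>j .
\]
At the last stage there is no disturbance, and the controller may change each pair in any way that preserves $e_v$.

The informed controller uses $u_l=\sigma_l\sum_{j<l}\xi_j/(j-l+\frac12)$. Then $e_v(l)=\sigma_l\sum_{j=1}^n\xi_j/(j-l+\frac12)$, and Hilbert's inequality gives $\|e_v\|_2\le\pi\sqrt n$. At the last stage it places Kashin's representation of $e_v$ on the child off the path, and zero on the other child. Its peak is at most $\pi C$.

Against the tested controller, take $\xi_j=1$ and independent fair signs $\sigma_l$. With $\Lambda=\ln(n/2)$, we have
\[
e_v(l)=u_l+\sigma_l\lambda_l,\qquad\lambda_l=\sum_{j=l}^n\frac1{j-l+\frac12},
\]
and $\lambda_l\ge\Lambda$ for $l\le n/2$. The input $u_l$ is chosen before $\sigma_l$ is revealed. Put $c_0=1/400$. We claim that, with probability at least $1-e^{-n/32}$, every $a$ with $Ua=e_v$ has $\|a\|_1>c_0n\Lambda$.

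Suppose that $Ua=e_v$ and $\|a\|_1\le c_0n\Lambda$. Round $a/\Lambda$ towards zero to obtain $g\in\mathbb Z^{2n}$. Then $\|g\|_1\le c_0n$ and
\[
\|e_v-\Lambda Ug\|_2^2\le\|a-\Lambda g\|_2^2\le c_0n\Lambda^2 .
\]
So at most $c_0n$ entries of $e_v-\Lambda Ug$ have magnitude $\Lambda$ or more. For a fixed $g$, each of the first $n/2$ entries has such a magnitude with conditional probability at least $1/2$. By Hoeffding's inequality, this $g$ qualifies with probability at most $e^{-n/16}$. The number of possible $g$ is at most
\[
2^{c_0n}\binom{2n+\lfloor c_0n\rfloor}{\lfloor c_0n\rfloor}\le(6e/c_0)^{c_0n}\le e^{n/32}.
\]
A union bound proves the claim.

For large $n$, it follows that $\E(\|a_{v0}\|_1+\|a_{v1}\|_1)\ge c_0n\Lambda/2$. Since $b_{i+1}$ is an independent fair bit, $\E\|a_{vb_{i+1}}\|_1\ge c_0n\Lambda/4$. Take $z=b$ in~\eqref{eq:tree} and average over the $2n$ entries. The expected peak is then at least $c_0r\Lambda/8$, and the same holds for some fixed $b$ and fixed signs. Finally, divide the disturbances by $\pi C$ and note that $r$, $\Lambda$, $\ln N$ and $\ln m$ are of the same order.
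\end{pf}

In both systems $\ln(mN)=O(\ln m)$. Thus the factor in Theorem~\ref{thm:main}.I is optimal up to a constant, and so is the factor in Theorem~\ref{thm:main}.II for fixed $\delta<1/2$. We do not claim optimality for the factors in Theorem~\ref{thm:avg}, where a fixed set or law can be learned over time.

\section{Conclusion}

This work determines, for linear systems with two-sided constraints over a finite horizon, the worst-case order of the margin that is lost by having no disturbance model. It is a squared logarithm for sets containing zero and a single logarithm for sign-symmetric distributions. Both are attained by a nominal MPC whose penalties adapt to the predicted constraint usage. For plants that can be reset, the same controller with restarts meets average violation bounds whenever an informed controller meets a correspondingly stricter specification.

The constants are large and have not been tuned, so the results identify orders of growth and are not design margins. Closed-loop cost optimality, strongly asymmetric constraints and unknown dynamics are not covered.

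\begin{thebibliography}{99}

\bibitem[Acciaio et~al.(2013)]{acciaio}
Acciaio, B., Beiglb\"ock, M., Penkner, F., Schachermayer, W., and Temme, J. (2013). A trajectorial interpretation of Doob's martingale inequalities. \emph{Ann. Appl. Probab.}, 23(4).

\bibitem[Aspnes et~al.(1997)]{aspnes}
Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., and Waarts, O. (1997). On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{J. ACM}, 44(3).

\bibitem[Azar et~al.(1995)]{azar}
Azar, Y., Naor, J., and Rom, R. (1995). The competitiveness of on-line assignments. \emph{J. Algorithms}, 18(2).

\bibitem[Bertsimas and Goyal(2012)]{bertsimas}
Bertsimas, D. and Goyal, V. (2012). On the power and limitations of affine policies in two-stage adaptive optimization. \emph{Math. Program.}, 134.

\bibitem[Fleming and Cannon(2017)]{fleming}
Fleming, J. and Cannon, M. (2017). Time-average constraints in stochastic model predictive control. \emph{American Control Conference}.

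\bibitem[Goulart et~al.(2006)]{goulart}
Goulart, P.J., Kerrigan, E.C., and Maciejowski, J.M. (2006). Optimization over state feedback policies for robust control with constraints. \emph{Automatica}, 42(4).

\bibitem[Kashin(1977)]{kashin}
Kashin, B.S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41(2).

\bibitem[Korda et~al.(2012)]{korda}
Korda, M., Gondhalekar, R., Oldewurtel, F., and Jones, C.N. (2012). Stochastic model predictive control: Controlling the average number of constraint violations. \emph{IEEE Conference on Decision and Control}.

\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{kwapien}
Kwapie\'n, S. and Pe{\l}czy\'nski, A. (1970). The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34.

\bibitem[Lyubarskii and Vershynin(2010)]{lyubarskii}
Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. \emph{IEEE Trans. Inf. Theory}, 56(7).

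\bibitem[Mesbah(2016)]{mesbah}
Mesbah, A. (2016). Stochastic model predictive control: An overview and perspectives for future research. \emph{IEEE Control Syst. Mag.}, 36(6).

\bibitem[Oldewurtel et~al.(2013)]{oldewurtel}
Oldewurtel, F., Sturzenegger, D., Mohajerin Esfahani, P., Andersson, G., Morari, M., and Lygeros, J. (2013). Adaptively constrained stochastic model predictive control for closed-loop constraint satisfaction. \emph{American Control Conference}.

\bibitem[Pannocchia et~al.(2011)]{pannocchia}
Pannocchia, G., Rawlings, J.B., and Wright, S.J. (2011). Conditions under which suboptimal nonlinear MPC is inherently robust. \emph{Syst. Control Lett.}, 60(9).

\bibitem[Rubinstein et~al.(2020)]{rubinstein}
Rubinstein, A., Wang, J.Z., and Weinberg, S.M. (2020). Optimal single-choice prophet inequalities from samples. \emph{Innovations in Theoretical Computer Science}.

\bibitem[Scokaert and Mayne(1998)]{scokaert}
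Scokaert, P.O.M. and Mayne, D.Q. (1998). Min-max feedback model predictive control for constrained linear systems. \emph{IEEE Trans. Autom. Control}, 43(8).

\bibitem[Shi and Jones(2025)]{shi}
Shi, J. and Jones, C.N. (2025). Disturbance-adaptive model predictive control for bounded average constraint violations. arXiv:2503.24169.

\bibitem[Shi et~al.(2026)]{shi2}
Shi, J., Salzmann, C., and Jones, C.N. (2026). Disturbance-adaptive data-driven predictive control: Trading comfort violation for savings in building climate control. \emph{IEEE Trans. Control Syst. Technol.}; arXiv:2412.09238.

\bibitem[Thom\"a et~al.(2022)]{thomae}
Thom\"a, S., Walther, G., and Schiffer, M. (2022). Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. arXiv:2207.00403.

\bibitem[Villanueva and Houska(2026)]{villanueva}
Villanueva, M.E. and Houska, B. (2026). Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773.

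\end{thebibliography}
\end{document}
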